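# The Airy Kernel and Brownian Crossings of a Comb

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\lambda_0(s)>\lambda_1(s)>\cdots$ be the eigenvalues of the Airy kernel on $(s,\infty)$, and let $D(s;\lambda)$ be its Fredholm determinant. We determine the inverse functions of the $\lambda_n$. They are the boundary values of one holomorphic function on an explicit Riemann surface, made of copies of the plane slit along a comb of half-lines. This function lists all zeros of $D$ with $\operatorname{Im}s\ge0$, which are the poles there of the Ablowitz–Segur solutions of Painlevé II. Its imaginary part is the unique solution of a linear Dirichlet problem with prescribed growth. It is also the limit of a rescaled probability that planar Brownian motion travels far before its net number of downward crossings of the comb exceeds a given integer. In particular, the GUE Tracy–Widom law can be constructed from the comb alone.

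## I. INTRODUCTION AND SUMMARY OF RESULTS

### A. Introduction

This paper concerns the spectrum of the operator $K_s$ on $L^2(s,\infty)$ with the *Airy kernel*
$$\frac{\operatorname{Ai}(x)\operatorname{Ai}'(y)-\operatorname{Ai}'(x)\operatorname{Ai}(y)}{x-y}.$$
If $E(n;s)$ is the probability that exactly $n$ eigenvalues of the edge-scaled Gaussian Unitary Ensemble exceed $s$, then
$$D(s;\lambda)=\det(I-\lambda K_s)=\prod_{n\ge0}\bigl(1-\lambda\lambda_n(s)\bigr)=\sum_{n\ge0}E(n;s)(1-\lambda)^n. \tag{1.1}$$
Tracy and Widom [1] studied this determinant in two ways. They proved that
$$\partial_s^2\log D=-q^2,\qquad q''=sq+2q^3,\qquad q\sim\sqrt\lambda\,\operatorname{Ai}(s)\quad(s\to+\infty). \tag{1.2}$$
They also found a differential operator commuting with $K_s$, and showed that the eigenvalues $\lambda_n(s)$ are simple and decrease strictly from $1$ to $0$.

Each eigenvalue therefore has an inverse function, which we write as
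$$\lambda_n\bigl(t_n(w)\bigr)=e^{-w},\qquad w>0. \tag{1.3}$$
We ask what the functions $t_n$ are. The determinant is entire in $(s,\lambda)$, and $t_n(w)$ is a zero of $D(\cdot\,;e^w)$. By (1.2) the zeros of $D(\cdot\,;\lambda)$ are the poles of $q$. So we are also asking how these poles depend on $\lambda$.

Earlier work gives asymptotics, algorithms and pole-free regions. The behavior of $\lambda_n(s)$ as $s\to-\infty$ was derived heuristically in [1] and proved by Bothner [2]. Shen and Serkh [3] compute the $\lambda_n$ by means of the commuting operator. The distant poles of $q$ are described by Riemann–Hilbert asymptotics [4]. Pole-free sectors were established by Bertola [5] and, for $\lambda=1$, by Huang, Xu and Zhang [6].

We shall give an exact description, valid for every $n$ and for every pole. Although (1.2) is nonlinear, the poles, as functions of $\lambda$, solve a *linear* boundary value problem in which no special function appears.

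The first half of the argument combines known ideas. At a pole of $q$ the Lax pair reduces to a quartic oscillator [4, 7]. We reach this oscillator by a Laplace transform of the commuting operator, an equivalence of the kind found by Buslaev and Grecchi [8]. Eremenko and Gabrielov [9, 10] parametrized spectral curves of quartic oscillators by asymptotic values, and proved irreducibility theorems in this way. Masoero and Roffelsen [11] used related ideas for the poles of rational Painlevé IV functions. We use the parametrization in the form given by Gupta and Mj [12]. What is new here, as far as we know, is the resulting surface for the Airy kernel and, above all, the determination of the function $s$ on it. The results follow.

### B. The Riemann Surface

In the plane of a complex variable $u$ draw the half-lines
$$\ell_n=\{w-(2n+1)\pi i:\ w\ge0\},\qquad n=0,1,2,\dots .$$
We call them *teeth*, their endpoints *tips*, and their union the *comb*.

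Let $P_0,P_1,\dots$ be copies of the plane slit along the comb, with the tips deleted. For all $j$ and $n$, glue the lower edge of $\ell_n$ in $P_j$ to the upper edge of $\ell_n$ in $P_{j+1}$. Thus crossing a tooth downward lowers the sheet number by one. The upper edge of $\ell_n$ in $P_0$ remains free, and we denote it by $C_n$. The result is a connected Riemann surface $\mathcal S$ with boundary $\bigcup C_n$.

**Theorem 1.** *There is a function $s$, continuous on $\mathcal S$ and holomorphic in its interior, such that $(s,-e^u)$ maps $\mathcal S$ bijectively onto*
$$\{(s,\lambda)\in\mathbb C^2:\ D(s;\lambda)=0,\ \operatorname{Im}s\ge0\}.$$
*It is real exactly on the boundary, and its value at the point $w-(2n+1)\pi i$ of $C_n$ is $t_n(w)$.*

We write $s_j(u)$ for the restriction of $s$ to $P_j$.

### C. The Dirichlet Problem

All the tips lie in the half-strip $\Pi=\{|\operatorname{Re}u|\le1,\ \operatorname{Im}u\le0\}$. Deleting the points over $\Pi$ breaks $\mathcal S$ into pieces $\Omega_0,\Omega_1,\dots$, where $\Omega_n$ contains the upper half-plane of $P_n$. The coordinate $u$ identifies $\Omega_n$ with
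$$\mathbb C\setminus\bigl(\Pi\cup\{\operatorname{Re}u>1,\ \operatorname{Im}u<-(2n+1)\pi\}\bigr).$$
On this region we take $-\pi/2<\arg u<3\pi/2$. For a point of $P_j$ at distance $\delta$ from the nearest tip, put
$$N=1+|u|+j+\log^+(1/\delta).$$

**Theorem 2.** *The function $h=\operatorname{Im}s$ is the only real function, continuous on $\mathcal S$ and harmonic in its interior, such that*

(a) *$h=0$ on the boundary;*

(b) *$h-\operatorname{Im}(3u/4)^{2/3}$ is bounded on each $\Omega_n$;*

(c) *$|h|\le CN^\gamma$ on $\mathcal S$ for some $C$ and some $\gamma<1$.*

### D. The Brownian Formula

Start a planar Brownian motion at a point $u$ off the comb. It almost surely avoids the tips. Hence the number of its downward crossings of the comb, minus the number of upward crossings, is well defined by homotopy. Let $p_j(u,R)$ be the probability that it reaches the circle of radius $R$ about $0$ before this net number exceeds $j$.

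**Theorem 3.** *For every $j\ge0$ and every $u$ off the comb,*
$$\operatorname{Im}s_j(u)=\frac\pi4\,\lim_{R\to\infty}\Bigl(\frac{3R}4\Bigr)^{2/3}p_j(u,R). \tag{1.4}$$

This determines the eigenvalues completely, because
$$t_n'(w)=\lim_{\varepsilon\downarrow0}\frac{\operatorname{Im}s_0\bigl(w-(2n+1)\pi i+i\varepsilon\bigr)}{\varepsilon},\qquad \lim_{w\to\infty}\Bigl[t_n(w)-\Bigl(\frac{3w}4\Bigr)^{2/3}\Bigr]=0. \tag{1.5}$$
Read in the other direction, (1.4) solves a problem about Brownian motion in terms of the poles of Painlevé transcendents.

### E. The Distribution Functions and Their Zeros

The number of points of the Airy process in a half-line is a sum of independent Bernoulli variables (see [13]). With Theorem 1 this familiar fact takes the following form.

**Corollary 1.** *On each $C_n$ choose a point at an independent standard exponential distance from the tip. For each $k$, the $k$th largest of the values of $s$ at these points has the law of the $k$th largest edge-scaled GUE eigenvalue.*

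For $k=1$ this is the Tracy–Widom law $E(0;s)$. Nothing is claimed about joint laws.

**Corollary 2.** *For $u$ off the comb, $\operatorname{Im}s_j(u)$ is strictly increasing in $j$. The zeros of $E(0;s)$ in the upper half-plane are the distinct points $s_{j,m}=s_j((2m+1)\pi i)$ with $j,m\ge0$, and*
$$\frac{\sqrt3}2\Bigl(\frac{3\pi(m+1)}2\Bigr)^{2/3}<\operatorname{Im}s_{0,m}<\operatorname{Im}s_{1,m}<\cdots .$$
*In particular $E(0;s)\ne0$ for $|\operatorname{Im}s|\le2.43$.*

**Corollary 3.** *The $\lambda_n$ are analytic continuations of one another, and $D$ is not a product of two entire functions of $(s,\lambda)$ which both have zeros. The functions $(\log\lambda_n(s))^2$, $n\ge0$, and $|\log\lambda_0(s)|^{2/3}$ are convex on the real line.*

## II. THE RIEMANN SURFACE

### A. Reduction to a Differential Equation

Let $H_s$ be the operator on $L^2(0,\infty)$ with kernel $\operatorname{Ai}(x+y+s)$. It is Hilbert–Schmidt and entire in $s$. For real $s$ its square is the translate of $K_s$ [1, Sec. IV B], so $D(s;\lambda)=\det(I-\lambda H_s^2)$. With $\theta(z)=z^3/3-sz$ we have
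$$\operatorname{Ai}(x+s)=\frac1{2\pi i}\int_{\operatorname{Re}z=c}e^{\theta(z)-xz}\,dz\qquad(c>0). \tag{2.1}$$

Consider the equation
$$y''=Vy,\qquad V(z)=\tfrac14(z^2-s)^2+\mu. \tag{2.2}$$
By Sibuya's theorem [14, Ch. 2], for each $k$ modulo $6$ there is a unique solution with
$$y_k(z)\sim z^{-1}\exp\bigl(-(-1)^k\theta(z)/2\bigr) \tag{2.3}$$
uniformly in closed subsectors of $|\arg z-k\pi/3|<\pi/2$. Every solution which tends to zero on the ray $\arg z=k\pi/3$ is a multiple of $y_k$. Uniqueness gives $y_{k+3}(z)=-y_k(-z)$.

Let $\Sigma$ be the set of $(s,\mu)\in\mathbb C^2$ for which $y_1$ and $y_5$ are proportional. Their sectors overlap, so on $\Sigma$ we have $y_1=y_5$ and $y_2=y_4$. By (2.3) the Wronskians of $y_0$ and of $y_2$ with $y_1$ both equal $1$. Hence there is a number $a=a(s,\mu)$ such that
$$y_0=y_2+ay_1,\qquad y_3=y_1+ay_2. \tag{2.4}$$
Here $a\neq0$, since otherwise $y_0e^{\theta/2}$ would be entire and $O(1/z)$ in all directions.

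The ratio $g=-y_1/y_2=y_1(z)/y_1(-z)$ has Schwarzian derivative $-2V$. Its limits along the rays $\arg z=k\pi/3$ are
$$(w_0,\dots,w_5)=(1/a,\ 0,\ \infty,\ a,\ \infty,\ 0). \tag{2.5}$$

**Lemma 1.** *The map $(s,\mu)\mapsto(s,a^2)$ is a bijection from $\Sigma$ onto the zero set of $D$. On $\Sigma$, the function $F=e^{-\theta/2}y_1$ is the Laplace transform of an $f\in L^2(0,\infty)$ with $f=aH_sf$.*

*Proof.* Put $G=e^{-\theta/2}y_3$. By (2.4),
$$F(z)=G(z)+ae^{-\theta(z)}F(-z).$$
By (2.3), $F=O(1/z)$ in $|\arg z|\le3\pi/4$ and $G=O(1/z)$ in $|\arg z-\pi|\le\pi/4$. In the rest of the half-plane $\operatorname{Re}z\le-1$ the factor $e^{-\theta}$ is bounded, so $G=O(1/z)$ there too.

Take inverse Laplace transforms along $\operatorname{Re}z=-1$. By the Paley–Wiener theorem, that of $F$ is a function $f\in L^2(0,\infty)$, and that of $G$ vanishes for $x>0$. Replacing $z$ by $-z$ in the remaining term and using (2.1), we get
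$$f(x)=\frac a{2\pi i}\int_{\operatorname{Re}z=1}e^{\theta(z)-xz}F(z)\,dz=aH_sf(x).$$
Thus $D(s;a^2)=0$.

Conversely, suppose $D(s;\lambda)=0$. For some $b$ with $b^2=\lambda$, the equation $f=bH_sf$ has a nonzero finite-dimensional space of solutions. These are smooth on $[0,\infty)$ and decay, with their derivatives, faster than any exponential. The commuting operator of [1] is
$$Lf=-(xf')'+x(x+s)f.$$
Applied to $\operatorname{Ai}(x+y+s)$ it gives $-xy\operatorname{Ai}-\operatorname{Ai}'$, which is symmetric in $x$ and $y$. So $L$ commutes with $H_s$ on such functions, also for complex $s$, and we may choose $f$ with $Lf=\mu f$.

The Laplace transform $\hat f$ is entire and satisfies $\hat f''+\theta'\hat f'+z\hat f=\mu\hat f$. Therefore $e^{\theta/2}\hat f$ solves (2.2). It tends to zero on the rays $\arg z=\pm\pi/3$, so $(s,\mu)\in\Sigma$. By the first part, $a(s,\mu)=b$.

Finally, suppose $(s,\mu)$ and $(s,\tilde\mu)$ lie in $\Sigma$ and $\tilde a=\epsilon a$ with $\epsilon=\pm1$. By (2.4),
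$$y_1\tilde y_2-\epsilon y_2\tilde y_1=y_1\tilde y_0-\epsilon y_0\tilde y_1.$$
The left side is $O(z^{-2})$ for $\pi/3\le|\arg z|\le2\pi/3$, and the right side is $O(z^{-2})$ for $|\arg z|\le\pi/3$. The function is entire and is even or odd, so it vanishes. Hence $g=\epsilon\tilde g$, and comparison of Schwarzians gives $\mu=\tilde\mu$. ∎

From now on $\lambda=a^2$ on $\Sigma$. Complex conjugation preserves $\Sigma$ and conjugates $\lambda$. If $s$ is real then so is $\lambda$, and by Lemma 1 so is $\mu$. Thus *a point of $\Sigma$ is fixed by conjugation exactly when $s$ is real.*

### B. Grafting

Label the vertices of a hexagon $0,\dots,5$ counterclockwise. Choose a triangulation $T$, and for each of its three diagonals $d$ a number $\zeta_d$ with $\operatorname{Im}\zeta_d\ge0$. Up to a Möbius transformation, there is one way to assign points $w_k$ of the sphere to the vertices, distinct on each triangle, so that
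$$e^{\zeta_d}=-\frac{(w_m-w_j)(w_k-w_l)}{(w_m-w_l)(w_k-w_j)}. \tag{2.6}$$
Here $d=jl$, and $j,k,l,m$ are the vertices, in counterclockwise order, of the two triangles which meet along $d$.

Each triangle of $T$ determines a round disc with its three points in positive order on the boundary. Take the ideal hyperbolic triangle which they span in this disc. A *lune* of angle $\phi\le\infty$ is the part $0\le\arg w\le\phi$ of the Riemann surface of $\log w$, where $w$ is a Möbius coordinate. Join the two triangles at $d$ by a lune of angle $\operatorname{Im}\zeta_d$, and attach a lune of infinite angle along each side of the hexagon.

This produces a surface spread over the sphere. It is said to be obtained by grafting the ideal hexagon with shear coordinates $\operatorname{Re}\zeta_d$. We use the following version of Thurston's grafting theorem.

**Grafting theorem** (Gupta and Mj [12, Theorems 1.2 and 2.1], in degree four). *This surface is the Riemann surface of the inverse of a ratio of two solutions of $y''=Vy$, for a unique $V=z^4/4+c_2z^2+c_1z+c_0$, with vertex $k$ corresponding to the ray $\arg z=k\pi/3$. The polynomial depends continuously on the $\zeta_d$. Every such $V$ occurs. It determines the ideal hexagon, the diagonals with nonzero angle, and their angles.*

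Thus $V$ arises from $T$ precisely when $T$ contains its diagonals of nonzero angle, and the $\zeta_d$ are then unique. The substitution $z\to-z$ acts on the data by $k\to k+3$. Conjugation acts by $k\to-k$. Both preserve angles.

### C. Construction of the Function $s$

The polynomials (2.2) are the even ones, so their data are invariant under $k\to k+3$. Each therefore arises from one of the six centrally symmetric triangulations. On $\Sigma$ we have $w_1=w_5$, which excludes the two containing the diagonal $15$. There remain
$$T_+=\{02,35,25\},\qquad T_-=\{02,35,03\}$$
and their images under conjugation. Substituting (2.5) in (2.6) gives
$$\begin{aligned}T_+:&\quad e^{\zeta_{02}}=-1,&e^{\zeta_{25}}&=-\lambda,\\ T_-:&\quad e^{\zeta_{02}}=\lambda-1,&e^{\zeta_{03}}&=-1/\lambda,\end{aligned} \tag{2.7}$$
with $\zeta_{35}=\zeta_{02}$. Conversely, data satisfying (2.7) give an even polynomial with the asymptotic values (2.5), and so a point of $\Sigma$.

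The surface $\mathcal S$ parametrizes the solutions of (2.7). Put $\lambda=-e^u$, and define on $P_j$
$$\alpha=\begin{cases}(2j+1)\pi,&\operatorname{Im}u\ge0,\\(2j+1)\pi+\operatorname{Arg}(1+e^u),&\operatorname{Im}u\le0.\end{cases} \tag{2.8}$$
The gluing makes $\alpha$ continuous on $\mathcal S$. It is zero on the boundary and positive elsewhere. On the part $\mathcal S_-$ where $\operatorname{Im}u\le0$, the function
$$v=\log|1+e^u|+i\alpha$$
is a holomorphic logarithm of $\lambda-1$. The solutions of (2.7) with nonnegative imaginary parts are exactly
$$(\zeta_{02},\zeta_{25})=(i\alpha,u)\quad(\operatorname{Im}u\ge0),\qquad(\zeta_{02},\zeta_{03})=(v,-u)\quad(\operatorname{Im}u\le0). \tag{2.9}$$

If $\operatorname{Im}u=0$, the polynomial given by the second formula also arises from $T_+$, with the same $\lambda$ and $\alpha$. So the two formulas agree there, and we have a continuous map $\mathcal S\to\Sigma$. It is injective, because the polynomial determines $\lambda$ and the angles, and hence $u$ and $\alpha$. Its image and the conjugate image together cover $\Sigma$.

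This defines a continuous function $s$ on $\mathcal S$ with $D(s;-e^u)=0$. Since $D(\cdot\,;\lambda)\not\equiv0$, the Weierstrass preparation theorem and the removability of isolated singularities show that $s$ is holomorphic in the interior.

At an interior point the diagonal $02$ has positive angle. At the conjugate point of $\Sigma$ the crossing diagonal $13$ has positive angle. The two points are therefore different, and $s$ is not real. At a boundary point only $03$ has positive angle and $\lambda$ is real. The conjugate point has the same data, so $s$ is real.

It follows that the real zeros of $D$ are exactly the images of the lines $C_n$. They also form the graphs of the functions $1/\lambda_m$. The eigenvalues are simple and continuous, so there is a permutation $\sigma$ with $s=t_{\sigma(n)}(w)$ on $C_n$.

In particular $s$ increases along $C_n$, and $\mathcal S$ lies above this line. As $\operatorname{Im}s$ has no zero in the connected interior, it is positive there. With Lemma 1 this proves Theorem 1, apart from the assertion $\sigma(n)=n$.

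### D. The Order of the Eigenvalues

Fix a point of $C_n$. Then $a$ is real and $|a|>1$. The function $y_1=y_5$ is real on the real axis, so $|g|=1$ on the imaginary axis.

The lune along $03$ has ends $1/a$ and $a$ and angle $(2n+1)\pi$, and its edges are perpendicular to the real line. It covers alternately the segment between its ends and the complementary arc through $\infty$, beginning with the segment. So it contains $n$ zeros $z_1,\dots,z_n$ of $g$.

The half of the lune on which $|g|<1$ is connected, misses the imaginary axis, and runs out to vertex $0$. Hence the $z_k$ lie in $\operatorname{Re}z>0$. They are zeros of the function $F$ of Lemma 1.

We now use an argument of Adamyan, Arov and Krein [15]. If $\varphi$ is the convolution of $f$ with $e^{-z_kx}$, then
$$H_s\varphi(x)=a^{-1}\int_0^\infty e^{-z_kt}f(x+t)\,dt.$$
Since $F(z_k)=0$, this has Laplace transform $a^{-1}F(z)/(z_k-z)$. So if $\hat\varphi=rF$, where $r$ is a linear combination of $1$ and the $(z+z_k)^{-1}$, then $H_s\varphi$ has transform $a^{-1}r(-z)F(z)$.

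Because $|F(iy)|$ is even, $\|H_s\varphi\|=|a|^{-1}\|\varphi\|$ on this space of dimension $n+1$. The minimax principle gives $\lambda_{\sigma(n)}(s)=a^{-2}\le\lambda_n(s)$. Thus $\sigma(n)\ge n$ for all $n$, and the only permutation with this property is the identity. Theorem 1 is proved.

## III. THE DIRICHLET PROBLEM

### A. The Growth of $s$

**Lemma 2.** *$|s|\le CN^{2/3}$ on $\mathcal S$.*

*Proof.* Put $\Lambda=1+\sum_d|\zeta_d|$. By (2.9), $\Lambda\le CN$. Give the grafted surface the metric $\rho$ which is hyperbolic on the triangles and equals $|dw/w|$ on the lunes. This is its Thurston metric. Each point lies in a domain which $g$ maps bijectively onto a round disc whose hyperbolic metric at that point is $\rho$ ([16]; see also [12, Sec. 2.4]).

We use the Kraus–Nehari inequality [17]: a univalent function on a disc of radius $r$ has Schwarzian of modulus at most $6/r^2$ at the center. Applied to $g^{-1}$ on the discs just described, it gives
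$$|V|^{1/2}|dz|\le\rho. \tag{3.1}$$

Next suppose that, for some Möbius coordinate $w$, the function $\zeta=\log w$ maps a neighborhood of a point bijectively onto the disc of radius $4$ about its image. The Schwarzian of $z$ with respect to $\zeta$ is $2V(dz/d\zeta)^2-\frac12$. Its modulus at the center is at most $\frac38$, so $V\neq0$ at the point. In particular, a zero of $V$ in a lune is within distance $4$ of an edge.

Now take a triangle and one of its vertices $k$. Choose $w$ so that $w_k=\infty$ and the other two vertices are $0$ and $1$. The triangles at $k$ then lie in half-strips, and the lunes at $k$ are sectors. By (2.6), adjacent half-strips have widths in the ratio $e^{\pm\operatorname{Re}\zeta_d}$. So all finite vertices of these pieces lie in $|w|\le4e^\Lambda$.

The part of the union of these pieces over $|w|>10e^\Lambda$ is therefore the universal covering of that region. By the criterion above, any zero of $V$ in these pieces has $\log|w|\le\Lambda+7$.

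Apply this at the three vertices of a triangle, or at the two ends of a lune. We find that every zero of $V$ is within $\rho$-distance $C\Lambda$ of the center of a triangle. Centers of adjacent triangles are within $|\zeta_d|+C$ of each other. By (3.1), any two zeros are joined by a path with $\int|V|^{1/2}|dz|\le C\Lambda$.

Let $\pm z_0$ be zeros of the largest modulus $r$. Projecting such a path, and the four zeros, on the line through $\pm z_0$ gives
$$C\Lambda\ge\frac12\int_{-r}^r\prod_{k=1}^4|x-x_k|^{1/2}\,dx\ge cr^3,$$
where the $x_k\in[-r,r]$ are the projected zeros. Since $|s|\le r^2$, the lemma follows. ∎

**Lemma 3.** *For fixed $n$, $\ \log\lambda_n(s)=-\frac43s^{3/2}+O(\log s)$ as $s\to+\infty$.*

*Proof.* The upper bound follows from $\lambda_n\le\operatorname{tr}K_s$. For the lower bound let $e_k(x)=e^{-kx}$ for $k=1,\dots,m$. By (2.1) and Andréief's identity,
$$\det\bigl(H_se_k,e_l\bigr)=\frac1{m!}\int\det\Bigl[\frac1{z_l+k}\Bigr]^2\prod_{l=1}^me^{\theta(z_l)}\frac{dz_l}{2\pi i}.$$
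Put $z_l=\sqrt s+is^{-1/4}x_l$, so that $\theta(z_l)=-\frac23s^{3/2}-x_l^2-\frac i3s^{-3/4}x_l^3$. By Cauchy's determinant formula and dominated convergence, the right side is asymptotic to a nonzero constant times a power of $s$ times $\exp(-\frac23ms^{3/2})$.

The left side is at most $C_m(\lambda_0\cdots\lambda_{m-1})^{1/2}$ in modulus. Take $m=n+1$ and use the upper bound for $\lambda_0,\dots,\lambda_{n-1}$. ∎

This gives the second formula in (1.5). The first is the Cauchy–Riemann equation on $C_n$, across which $s$ extends by reflection.

### B. An Estimate Along the Tips

Let $\Gamma$ be the part of $\mathcal S$ over the boundary of $\Pi$. We show that (a) and (c) force a much better bound on $\Gamma$ than (c) itself. Note that $N$ is comparable to $1+|u|+|v|$ on $\mathcal S_-$, and that $|v|\le C+\alpha$ on $\Gamma$. Sets on which $N$ is bounded are relatively compact in $\mathcal S$.

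By Brownian motion on $\mathcal S$ we mean the lift $B_t$ of a planar Brownian motion $u_t$, stopped at the time $\tau$ when it reaches the boundary. For a starting point in $\mathcal S_-$, let $\tau'$ be the minimum of $\tau$ and the first time that $\operatorname{Im}u_t=0$. Put $v_t=v(B_t)$ and
$$W=1+\sup_{t\le\tau'}\bigl(|u_t-u_0|+|v_t|\bigr).$$

**Lemma 4.** *Let $0<\gamma<\kappa<1$. For $p\in\Gamma$,*
$$\mathbb E_pW^\kappa\le C(1+\alpha(p))^\kappa. \tag{3.2}$$
*If $k$ is continuous on $\mathcal S$, harmonic inside, and satisfies* (a) *and* (c) *with exponent $\gamma$, then*
$$|k|\le CN^{\gamma-\kappa}(1+\alpha)^\kappa\quad\text{on }\Gamma. \tag{3.3}$$

*Proof.* Stop all processes at $\tau'$, and choose $\kappa<\kappa'<1$. Since $\operatorname{Im}v\ge0$, the process $\operatorname{Re}(-iv_t)^{\kappa'}$ is a nonnegative local martingale comparable to $|v_t|^{\kappa'}$. So $\mathbb P(\sup|v_t|>r)\le C(|v_0|/r)^{\kappa'}$, and
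$$\mathbb E\sup|v_t|^\kappa\le C|v_0|^\kappa.$$

Let $M_t=\operatorname{Re}(u_t-u_0)$. The inequality $|e^u|\le1+|e^v|$ gives $\sup M_t\le2+\sup|v_t|$.

For $\kappa<1$, a continuous martingale starting at $0$ satisfies Burkholder's one-sided inequality
$$\mathbb E\sup|M_t|^\kappa\le C\,\mathbb E(\sup M_t)^\kappa.$$
(Apply the domination inequality [18, Ch. IV, Sec. 4] to $\sup_{r\le t}M_r-M_t$, which is dominated by $\sup_{r\le t}M_r$.) The imaginary part of $u_t-u_0$ has the same quadratic variation as $M_t$. By the Burkholder–Davis–Gundy inequalities it obeys the same bound. This proves (3.2).

Up to time $\tau'$ we have $N(B_t)\le C(N(p)+W)$, so dominated convergence gives $k(p)=\mathbb E_pk(B_{\tau'})$. By (a), only paths which reach $\operatorname{Im}u=0$ contribute. On these paths $W\ge1+\max(|\operatorname{Im}u_0|,|v_0|)\ge cN(p)$, and therefore
$$|k(B_{\tau'})|\le CW^\gamma\le CN(p)^{\gamma-\kappa}W^\kappa.$$
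Now (3.3) follows from (3.2). ∎

### C. Proof of Theorem 2

The function $h=\operatorname{Im}s$ satisfies (a) by Theorem 1 and (c) by Lemma 2.

To verify (b), put $w=u+(2n+1)\pi i$, so that $\Omega_n$ lies in the sector $0\le\arg w<3\pi/2$. By reflection and Lemma 2, $s/w^{2/3}$ is holomorphic and bounded for large $w$ in each sector $|\arg w|<3\pi/2-\varepsilon$. By Lemma 3 it tends to $(3/4)^{2/3}$ on the positive axis. By Montel's theorem it has the same limit on every ray with $|\arg w|<3\pi/2$.

Hence $k=h-\operatorname{Im}(3w/4)^{2/3}$ is $O(|w|^{2/3})$ on $\Omega_n$ and $o(|w|^{2/3})$ on each of these rays. It is bounded on $\partial\Omega_n$ by (3.3), since $\alpha\le(2n+2)\pi$ there.

Represent $k$ at a fixed point by harmonic measure in $\Omega_n\cap\{|w|<R\}$. Comparison with the sector shows that this measure has density $O(R^{-2/3})$ on the circular arc, with respect to angle. The contribution of the arc tends to zero by dominated convergence. So $k$ is bounded, which is (b).

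For uniqueness, let $k$ now be the difference of two solutions. It satisfies (a) and (c) and is bounded on each $\Omega_n$. The function $\alpha$ is superharmonic, because it is harmonic off the lines $\operatorname{Im}u=0$ and near them
$$\alpha=(2j+1)\pi+\min\{0,\operatorname{Arg}(1+e^u)\}.$$
So $k_\varepsilon=k-\varepsilon(1+\alpha)$ is subharmonic for $\varepsilon>0$. It equals $-\varepsilon$ on the boundary of $\mathcal S$. By (3.3) it is negative on $\Gamma$ outside a compact set.

Let $M=\max(0,\sup_\Gamma k_\varepsilon)$. We claim that $k_\varepsilon\le M$ everywhere. On each plane region $\Omega_n$ this holds because $k_\varepsilon$ is bounded above there. Over $\Pi$ we use the Phragmén–Lindelöf barrier
$$b=\operatorname{Re}(iu)^\kappa+\operatorname{Re}(-iv)^\kappa\ge c(|u|^\kappa+|v|^\kappa),\qquad\gamma<\kappa<1.$$
For $\eta>0$ the subharmonic function $k_\varepsilon-\eta b$ tends to $-\infty$ as $N\to\infty$, so it is at most $M$. Letting $\eta\to0$ proves the claim.

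If $M>0$, then $k_\varepsilon$ attains its maximum at an interior point of $\mathcal S$. It is then constant, contrary to its boundary values. Thus $k\le\varepsilon(1+\alpha)$ for every $\varepsilon>0$. The same holds for $-k$, so $k=0$. ∎

We record a lower bound which is uniform in the sheet. The sector $0<\arg(u+\pi i)<3\pi/2$ misses the comb, and $\omega=(3(u+\pi i)/4)^{2/3}$ maps it onto the upper half-plane. There $\operatorname{Im}s_j$ is a positive harmonic function of $\omega$, asymptotic to $\operatorname{Im}\omega$ on the imaginary axis. By the Herglotz representation,
$$\operatorname{Im}s_j(u)>\operatorname{Im}\bigl(3(u+\pi i)/4\bigr)^{2/3}\quad\text{in this sector.} \tag{3.4}$$
The inequality is strict because $\operatorname{Im}s_j$ is positive between the tips.

## IV. THE BROWNIAN FORMULA

### A. Proof of Theorem 3

For $p\in\mathcal S$, let $\phi_R(p)$ be the probability that $|u_t|$ reaches $R$ before time $\tau$. Brownian motion crosses a tooth as soon as it hits it, so $\phi_R=p_j(\cdot,R)$ on $P_j$. Put $m_R=R^{2/3}\phi_R$. This function is harmonic at interior points with $|u|<R$. We show that every limit of the $m_R$ is the same multiple of $h$.

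#### 1. An upper bound

Let $R\ge\max(1,|u(p)|)$. By (3.4), $h\ge cR^{2/3}$ on all sheets over the half-plane $\operatorname{Im}u-\operatorname{Re}u\ge2R$. Since $h(B_t)$ is a nonnegative local martingale, the probability of reaching this half-plane before $\tau$ is at most $Ch(p)R^{-2/3}$.

From the circle $|u|=R$, a planar Brownian motion reaches the circle $|u|=AR$ before this half-plane with probability at most $C/A$. Consequently, for $A\ge2$,
$$\phi_{AR}(p)\le CA^{-1}\phi_R(p)+Ch(p)R^{-2/3}.$$
Fix $A$ so large that $CA^{-1/3}\le\frac12$. Then $m_{AR}\le\frac12m_R+C'h$. Iterating, and using the fact that $\phi_R$ decreases in $R$, we obtain
$$m_R(p)\le Cm_{R_0}(p)+Ch(p)\qquad\bigl(R\ge R_0\ge\max(1,|u(p)|)\bigr) \tag{4.1}$$
and $\limsup_{R\to\infty}m_R(p)\le Ch(p)$.

So the $m_R$ are locally bounded. Every sequence $R\to\infty$ has a subsequence along which they converge to a harmonic function $m$ with $0\le m\le Ch$. Such an $m$ satisfies (a) and (c).

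#### 2. The boundary of $\Omega_n$

Put $R'=R-R^{8/9}$. We claim that for large $R$
$$m_R(p)\le C_n\qquad(p\in\partial\Omega_n,\ |u(p)|\le R'). \tag{4.2}$$
On $C_n$ we have $m_R=0$, so let $p\in\Gamma$ and $r=|u(p)|$. Recall that $h$ and $\alpha$ are bounded on $\partial\Omega_n$. If $r$ is bounded, (4.2) follows at once from (4.1).

For large $r$ take $R_0=\min(R,3r/2)$. To reach the circle of radius $R_0$, the path must move a distance $R_0-r\ge cR_0^{8/9}$. It cannot reach $\operatorname{Im}u=0$ before it has moved that far. By (3.2) with $\kappa=3/4$,
$$\phi_{R_0}(p)\le C(R_0-r)^{-3/4}\le CR_0^{-2/3}.$$
Now (4.1) gives (4.2).

#### 3. Identification of the limit

For $p\in\Omega_n$, let $\psi_R(p)$ be the probability of reaching $|u|=R$ before $\partial\Omega_n$. The strong Markov property and (4.2) give
$$\psi_R\le\phi_R\le\psi_{R'}+O(R^{-2/3}), \tag{4.3}$$
with a constant depending only on $n$.

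The region $\Omega_n$ lies between the sectors $0<\arg(u-c)<3\pi/2$ with vertices $c=-1$ and $c=-(2n+1)\pi i$. For such a sector, the probability of reaching $|u|=R$ before the sides is asymptotic to
$$\frac4\pi R^{-2/3}\operatorname{Im}(u-c)^{2/3}.$$
This follows on mapping the sector to a half-plane, since the arc of a half-disc of radius $\varrho$ has harmonic measure $\frac2\pi\arg\frac{\varrho+\omega}{\varrho-\omega}$ at $\omega$.

A change of vertex changes $\operatorname{Im}(u-c)^{2/3}$ by a bounded amount, and $\operatorname{Im}u^{2/3}$ is bounded on the part of $\Omega_n$ outside the smaller sector. As $R'\sim R$, it follows from (4.3) that $m-\frac4\pi\operatorname{Im}u^{2/3}$ is bounded on $\Omega_n$.

So $\frac\pi4(\frac34)^{2/3}m$ satisfies (a), (b) and (c), and equals $h$ by Theorem 2. This holds for every subsequential limit, and (1.4) is proved. ∎

### B. Proofs of the Corollaries

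*Corollary 1.* If $\xi_n$ is standard exponential, then $\mathbb P(t_n(\xi_n)>s)=\lambda_n(s)$ by (1.3). By (1.1), the number of $n$ for which this event occurs has the distribution $E(\cdot\,;s)$. The $k$th largest value exceeds $s$ exactly when this number is at least $k$. ∎

*Corollary 2.* Clearly $p_j\le p_{j+1}$. So the functions $\operatorname{Im}(s_{j+1}-s_j)$ fit together into a nonnegative harmonic function on $\mathcal S$. It is positive on the boundary, and hence everywhere.

Since the tips are deleted, the points of $\mathcal S$ with $-e^u=1$ are those over $u=(2m+1)\pi i$ with $m\ge0$. Theorem 1 therefore gives the list of zeros, and (3.4) gives the lower bound. For $m=0$ this bound is $2.434\ldots$. The zeros in the lower half-plane are the conjugates of those listed. ∎

*Corollary 3.* By reflection, $(s,\lambda)$ extends to a holomorphic map from the double of $\mathcal S$ onto the zero set of $D$. The double is connected, which proves the first assertion.

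Suppose $D=D_1D_2$ and both factors have zeros. Each factor then vanishes at uncountably many points of the double, and so on all of it. This contradicts the simplicity of the eigenvalues for real $s$.

The quadrant above $C_n$ lifts to $\mathcal S$. Hence $t_n(\zeta^{1/2})$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$, with positive imaginary part in the upper half-plane. The sector in (3.4) shows that the same is true of $t_0(\zeta^{3/2})$.

By the Herglotz representation, the derivative of such a function has the form $c+\int_{-\infty}^0(\zeta-x)^{-2}d\nu(x)$ with $c\ge0$ and $\nu\ge0$. So these functions are increasing and concave on $(0,\infty)$. Their inverses are $(\log\lambda_n)^2$ and $|\log\lambda_0|^{2/3}$, which are therefore convex. ∎

## REFERENCES

1. C. A. Tracy and H. Widom, Level-spacing distributions and the Airy kernel, Commun. Math. Phys. **159** (1994), 151–174.
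2. T. Bothner, From gap probabilities in random matrix theory to eigenvalue expansions, J. Phys. A **49** (2016), 075204.
3. Z. Shen and K. Serkh, On the evaluation of the eigendecomposition of the Airy integral operator, Appl. Comput. Harmon. Anal. **57** (2022), 105–150.
4. A. S. Fokas, A. R. Its, A. A. Kapaev and V. Yu. Novokshenov, *Painlevé Transcendents: The Riemann–Hilbert Approach*, Amer. Math. Soc., 2006.
5. M. Bertola, On the location of poles for the Ablowitz–Segur family of solutions to the second Painlevé equation, Nonlinearity **25** (2012), 1179–1185.
6. M. Huang, S.-X. Xu and L. Zhang, Location of poles for the Hastings–McLeod solution to the second Painlevé equation, Constr. Approx. **43** (2016), 463–494.
7. A. R. Its and V. Yu. Novokshenov, *The Isomonodromic Deformation Method in the Theory of Painlevé Equations*, Lecture Notes in Math. 1191, Springer, 1986.
8. V. Buslaev and V. Grecchi, Equivalence of unstable anharmonic oscillators and double wells, J. Phys. A **26** (1993), 5541–5549.
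9. A. Eremenko and A. Gabrielov, Analytic continuation of eigenvalues of a quartic oscillator, Commun. Math. Phys. **287** (2009), 431–457.
10. A. Eremenko and A. Gabrielov, Two-parametric PT-symmetric quartic family, arXiv:1105.2742.
11. D. Masoero and P. Roffelsen, Poles of Painlevé IV rationals and their distribution, SIGMA **14** (2018), 002.
12. S. Gupta and M. Mj, Meromorphic projective structures, grafting and the monodromy map, Adv. Math. **383** (2021), 107673; arXiv:1904.03804.
13. J. B. Hough, M. Krishnapur, Y. Peres and B. Virág, Determinantal processes and independence, Probab. Surv. **3** (2006), 206–229.
14. Y. Sibuya, *Global Theory of a Second Order Linear Ordinary Differential Equation with a Polynomial Coefficient*, North-Holland, 1975.
15. V. M. Adamyan, D. Z. Arov and M. G. Krein, Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem, Math. USSR-Sb. **15** (1971), 31–73.
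16. R. S. Kulkarni and U. Pinkall, A canonical metric for Möbius structures and its applications, Math. Z. **216** (1994), 89–129.
17. Z. Nehari, The Schwarzian derivative and schlicht functions, Bull. Amer. Math. Soc. **55** (1949), 545–551.
18. D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.
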